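# How much accuracy can pointwise attention carry forward in time? A sharp exponent from the spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract.** AttnPINNs compute a solution at $(x,t)$ from the time history, at the same $x$, of a pre-trained network. Suppose that this network has error $\varepsilon$ for $0\le t\le\delta$. We find the best error up to time $T$ among all such schemes whose weights do not depend on the initial datum. Consider a self-adjoint linear parabolic equation whose distinct eigenvalues have density $\rho$. Under a separation condition on the eigenvalues and a nonvanishing condition on the eigenfunctions, the best worst-case error is $\varepsilon^{\gamma_\rho+o(1)}$, where

$$\gamma_\rho(\delta,T)=\frac2\pi\arcsin\frac{\tanh(\delta/2\rho)}{\tanh(T/2\rho)}.\tag{1}$$

We apply this to the heat equation on cubic tori and on almost every box. On cubic tori of dimension $d\ge3$, almost every fixed finite spatial stencil leaves the exponent unchanged. We also obtain a lower bound for the Allen–Cahn equation on some domains of dimension $d\ge2$, and an almost linear upper bound for the one-dimensional Burgers equation.

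**Outline.** 1. Background. 2. Framework and error analysis. 3. Main results and examples. 4. Algorithm analysis and summary.

## 1.1 AttnPINNs

AttnPINNs [1] solve $u_t=\mathcal N[u]$ in two stages. A physics-informed network $u_p$ [2] is first trained to accuracy $\varepsilon_p$ near $t=0$. The sequence operator $\mathcal G_1$ then passes the tokens

$$u_p(x,t-N\Delta t),\ \dots,\ u_p(x,t-\Delta t)$$

through $M$ self-attention blocks. A second operator $\mathcal G_2$ also samples finitely many nearby spatial points.

The convergence analysis in [1] follows [3] and views each block as an Adams–Bashforth step, with weights chosen independently of $u$. It arrives at a pointwise error $\mathcal O(M\Delta t^N)+\mathcal O(\varepsilon_p)$, plus an arbitrarily small approximation term. The stated theorem bounds the squared $L^2$ error by terms of the same kind.

The two kinds of scheme, however, receive different information.

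| Classical time stepping | Attention with $\mathcal G_1$ |
|---|---|
| Reads the field $u(\cdot,t)$ | Reads the history $u_p(x,\cdot)$ |
| Evaluates spatial derivatives | Must infer their effect |

We ask what the term $\mathcal O(\varepsilon_p)$ becomes when the history is used as well as possible.

[1] J. Song (supervisor Z. Yan), *AttnPINNs: Physics-informed neural networks under the self-attention mechanism for solving PDEs*, talk, Brown University, 18 October 2024.
[2] M. Raissi, P. Perdikaris and G. E. Karniadakis, J. Comput. Phys. 378 (2019), 686–707.
[3] N. Geneva and N. Zabaras, Neural Netw. 146 (2022), 272–289.

## 1.2 Extrapolation of exponential sums

For a linear parabolic equation, the history at a point is a sum $\sum a_ke^{-\lambda_kt}$. Earlier work falls into three groups.

**(I) Unrestricted exponents.** Analytic continuation loses accuracy by a power law governed by harmonic measure [4, 5]. The closest result is that of Brown and Grabovsky [6]. For completely monotone functions they obtain the sharp exponent $\frac2\pi\arcsin(\delta/T)$.

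**(II) Sparse exponents.** Suppose that the exponents are nonnegative and the nonzero ones satisfy $\sum1/\lambda_k<\infty$. Müntz theory then gives

$$\sup_{t\ge\delta}|f|\le C\sup_{[0,\delta]}|f|.\tag{2}$$

This is a special case of the Remez inequality in [7].

**(III) Delay closures.** Han, Xiu and Zikatanov [8] study exact and approximate finite-delay closures for point values of spatially discretized heat equations.

Formula (1) joins (I) and (II) through its limits

$$\gamma_0=1,\qquad \gamma_\infty=\tfrac2\pi\arcsin(\delta/T).$$

For an exact arithmetic progression of exponents, (1) comes from the classical two-constants theorem. What is new, to my knowledge, is its validity and sharpness for nonperiodic spectra, together with minimax lower bounds in the space-time $L^2$ norm.

The idea that density $\rho$ acts like an imaginary period $2\pi\rho$ goes back to Pólya's gap theorem. Changing exponents by an integral operator is related to von Golitschek's proof of Müntz's theorem [9].

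[4] L. Demanet and A. Townsend, Found. Comput. Math. 19 (2019), 297–331.
[5] L. N. Trefethen, BIT 60 (2020), 901–915.
[6] H. J. Brown and Y. Grabovsky, *On feasibility of extrapolation of completely monotone functions*, arXiv:2401.15178.
[7] P. Borwein and T. Erdélyi, J. Amer. Math. Soc. 10 (1997), 327–349.
[8] X. Han, D. Xiu and L. T. Zikatanov, *Delay closure of observable dynamics for the heat equation*, arXiv:2611.19040.
[9] M. von Golitschek, J. Approx. Theory 39 (1983), 394–395.

## 2.1 The framework of pointwise schemes

**Component 1: The equation.** Let $\Omega_0$ be a bounded domain or a flat torus, fix $0<\delta<T$, and consider $u_t=-Au$. The operator $A$ is self-adjoint on real $L^2(\Omega_0)$ and bounded below. It has compact resolvent and bounded continuous eigenfunctions.

Let $\Lambda$ be the set of distinct eigenvalues, with eigenspaces $H_\lambda$ and projections $P_\lambda$. Summing over an orthonormal basis of $H_\lambda$, put

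$$\kappa_\lambda(x,y)=\sum\varphi(x)\varphi(y),\qquad w_\lambda(x)=\kappa_\lambda(x,x)^{1/2}.$$

Throughout, we fix $s\ge0$ and assume that

$$\sum_{\lambda\in\Lambda}(1+|\lambda|)^{-s}w_\lambda(x)^2\le C_0^2\qquad(x\in\Omega_0).\tag{3}$$

For the periodic or Dirichlet Laplacian, the diagonal heat kernel bound $C(1+t^{-d/2})$ gives (3) for every $s>d/2$.

Let $\|v\|_s^2=\sum(1+|\lambda|)^s\|P_\lambda v\|_{L^2}^2$, and let $\mathcal U$ be the set of solutions with $\|u(\cdot,0)\|_s\le1$. By Cauchy–Schwarz, each $u\in\mathcal U$ has the form

$$u(x,t)=\sum_\lambda a_\lambda(x)e^{-\lambda t},\qquad\sum_\lambda|a_\lambda(x)|\le C_0.\tag{4}$$

The same estimate shows that $\mathcal U$ is separable in the uniform norm on $\Omega_0\times[0,T]$. Integrating (3) gives $\sum_{\lambda\le r}\dim H_\lambda=O(r^s)$.

**Component 2: The pre-trained input.** We write $\varepsilon$ for $\varepsilon_p$. The following is the assumption of [1], with the window $\delta$ kept fixed.

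**Assumption 1.** *The function $u_p$ is continuous on $\Omega_0\times\mathbb R$, and $|u_p-u|\le\varepsilon$ on $\Omega_0\times[0,\delta]$.*

**Component 3: The scheme.** A *pointwise scheme* is any Borel rule

$$\hat u(x,t)=\Psi\big(x,t,u_p(x,\cdot)\big).$$

This includes AttnPINNs with $\mathcal G_1$ and fixed weights, for every $N$, $M$, $\Delta t$, width and positional encoding. It also includes the repeated application of blocks to these tokens in the convergence proof of [1].

On a torus, a *scheme with stencil* $Y=\{0,y_1,\dots,y_K\}$ may read $u_p(x+y,\cdot)$ for all $y\in Y$. Pointwise schemes have $Y=\{0\}$.

**Component 4: The optimal error.** Set

$$E(\varepsilon)=\inf_\Psi\ \sup_{u,u_p}\ \|\hat u-u\|_{L^2(\Omega_0\times(\delta,T))}.$$

Here $\Psi$ is pointwise, $u\in\mathcal U$, and $u_p$ satisfies Assumption 1. On $[0,\delta]$ one can simply return $u_p$.

The rule $\Psi$ may depend on $A$, $\varepsilon$, $\delta$ and $T$, but not on $u$. Our lower bounds therefore do not apply to attention weights retrained for each initial datum, which could store the solution.

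## 2.2 Error analysis

**Problem setup.** A nondecreasing sequence $\lambda_k\to\infty$ has *density* $\rho$ if $\#\{k:\lambda_k\le r\}/r\to\rho$. For $0<\rho<\infty$, define

$$h_n=\Big\lceil1+\max_{k\le n}|\rho\lambda_k-(k-1)|\Big\rceil,\qquad g_n=\min\Big(1,\min_{k<n}(\lambda_{k+1}-\lambda_k)\Big).$$

Then $h_n=o(n)$. We call the sequence *regular* if it is strictly increasing and $h_n\log(2/g_n)=o(n)$. Every uniformly separated sequence with positive density is regular.

**Assumption 2($\rho$).** *The set $\Lambda$ contains a regular sequence $(\lambda_k)$ of density $\rho\in(0,\infty)$. There are measurable sets $X_n\subset\Omega_0$ with $|X_n|\ge|\Omega_0|/2$ and*

$$\inf\{w_{\lambda_k}(x):x\in X_n,\ k\le n\}\ge e^{-o(n)}.$$

For a given representation $f=\sum a_ke^{-\lambda_kt}$, write $|f|_1=\sum|a_k|$. The substitution $t\mapsto t/\rho$, $\lambda\mapsto\rho\lambda$ reduces any finite positive density to $1$. It preserves regularity and formula (1).

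**Exchanging the spectrum.** The first lemma replaces the exponents by integers at subexponential cost. The exchange is causal, so it preserves smallness on an initial time interval.

**Lemma 1.** *Let $(\lambda_k)$ have density $1$, and put $\mu_k=k-1$. There are numbers $1\le Q_n=e^{o(n)}$ and invertible linear operators $\mathcal V=\mathcal V_n$ on $C[0,T]$ with the following properties.*

*(a) $\|\mathcal V^{\pm1}f\|_{L^p(0,\tau)}\le Q_n\|f\|_{L^p(0,\tau)}$ for all $\tau\le T$ and $p\in\{2,\infty\}$.*

*(b) If $f=\sum_{k\le n}a_ke^{-\lambda_kt}$, then $\mathcal Vf=\sum_{j\le n}b_je^{-\mu_jt}$ with $|\mathcal Vf|_1\le Q_n|f|_1$.*

*(c) If $(\lambda_k)$ is regular and $F=\sum_{j\le n}b_je^{-\mu_jt}$, then $\mathcal V^{-1}F=\sum_{k\le n}a_ke^{-\lambda_kt}$ with $|\mathcal V^{-1}F|_1\le Q_n|F|_1$.*

***Proof.*** Write $h=h_n$, $g=g_n$, $r=\sqrt{nh}$, and

$$R(z)=\prod_{k\le n}\frac{z+\lambda_k}{z+\mu_k}.$$

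All zeros and poles of $R$ lie in $[-n-h,h]$. Let $\Gamma$ be the closed curve at distance $r$ from this segment. Define

$$k_\pm(t)=\frac1{2\pi i}\oint_\Gamma R(z)^{\pm1}e^{zt}\,dz,\qquad \mathcal V^{\pm1}f(t)=f(t)+\int_0^tk_\pm(t-t')f(t')\,dt'.$$

The real kernels $k_\pm$ have Laplace transforms $R^{\pm1}-1$. Thus the two operators multiply Laplace transforms by $R^{\pm1}$ and are mutually inverse.

(a) On $\Gamma$ we have $|R^{\pm1}|\le(1+h/r)^n\le e^r$, and $|e^{zt}|\le e^{(h+r)T}$ for $0\le t\le T$. The curve has length $O(n)$, and $h,r=o(n)$. Hence $\sup_{[0,T]}|k_\pm|\le e^{o(n)}$. Young's inequality gives (a).

(b) The Laplace transform of $\mathcal Ve^{-\lambda_kt}$ is $\prod_{i\ne k}(z+\lambda_i)/\prod_i(z+\mu_i)$. So the coefficient of $e^{-\mu_jt}$ is

$$\frac{\prod_{i\ne k}(\lambda_i-\mu_j)}{\prod_{i\ne j}(\mu_i-\mu_j)}.$$

We have $|\lambda_i-\mu_j|\le|i-j|+h$, and each of these upper bounds is at least $1$. The coefficient therefore has modulus at most

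$$h\prod_{i\ne j}\Big(1+\frac h{|i-j|}\Big)\le h\binom{n+h}h^2=e^{o(n)}.$$

Summing over $j$ proves (b).

(c) In the same way, the coefficient of $e^{-\lambda_kt}$ in $\mathcal V^{-1}e^{-\mu_jt}$ is

$$\frac{\prod_{i\ne j}(\mu_i-\lambda_k)}{\prod_{i\ne k}(\lambda_i-\lambda_k)}.$$

The numerator has modulus at most $h\prod_{i\ne k}(|i-k|+h)$. With $l=|i-k|$, bound $|\lambda_i-\lambda_k|$ below by $gl$ if $l\le3h$, and by $l-2h$ otherwise. Each value of $l$ occurs at most twice. The coefficient thus has modulus at most

$$h\left[g^{-3h}\binom{4h}h\binom{n+3h}{3h}\right]^2,$$

which is $e^{o(n)}$ by regularity. Summing over $k$ proves (c). □

**Propagation of smallness.** We use the two-constants theorem in the following form. Let $G$ be holomorphic with $|G|\le B$ on $\operatorname{Re}\zeta>0$, and let $|G|\le b\le B$ on $(0,q]$. Then

$$|G(\zeta)|\le b^{\omega}B^{1-\omega},\qquad\omega=\tfrac2\pi\arcsin(q/\zeta),\qquad\zeta\ge q.\tag{5}$$

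Indeed, the harmonic measure of the slit $(0,q]$ is $1-\frac2\pi\operatorname{Re}\arccos(q/\zeta)$.

**Lemma 2.** *Let $(\lambda_k)$ have density $\rho\in[0,\infty)$, or let it be any sequence bounded below and put $\rho=\infty$. Let $N=N(L)$ satisfy $N/L\to\infty$. Suppose that $f=\sum a_ke^{-\lambda_kt}$ satisfies*

$$|f|_1\le1,\qquad|f(j\delta/N)|\le e^{-L}\quad(1\le j\le N).$$

*Then $\sup_{[\delta,T]}|f|\le e^{-\gamma_\rho L+o(L)}$ as $L\to\infty$, uniformly in $f$.*

***Proof.*** Fix $\eta\in(0,\delta)$.

*Step 1: from the samples to an interval.* Put $J=2+\lfloor2L/\log(N/L)\rfloor=o(L)$. Given $t\in[\eta,\delta]$, choose $J$ consecutive sample points in $[\eta/2,\delta]$ whose span contains $t$. They exist for large $L$.

Interpolate $f$ at these points. At $t$, the Lagrange basis polynomials are bounded by $\binom{J-1}j$, $0\le j<J$. So the interpolant has modulus at most $2^Je^{-L}$.

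Cauchy's estimate gives $|f^{(J)}|\le CJ!(2/\eta)^J$ on $[\eta/2,\delta]$. For large $L$, the interpolation remainder is therefore at most

$$C\Big(\frac{2J\delta}{\eta N}\Big)^J\le C(L/N)^{J/2}\le Ce^{-L}.$$

Hence $|f|\le e^{-L+o(L)}$ on $[\eta,\delta]$.

*Step 2: $0<\rho<\infty$.* Rescale to $\rho=1$. Put $n=\lceil2L/\eta\rceil$ and

$$f_n(t)=\sum_{k\le n}a_ke^{-\lambda_k(t+\eta)}.$$

For large $L$ we have $\lambda_{n+1}\ge L/\eta$. Thus $|f_n(t)-f(t+\eta)|\le e^{-L}$ for $t\ge0$.

By Lemma 1, $G=\mathcal Vf_n$ is a polynomial in $z=e^{-t}$ that is bounded by $e^{o(L)}$ on the unit disc. It is bounded by $e^{-L+o(L)}$ for $0\le t\le\delta-\eta$. Apply (5) in the variable $\zeta=(1-z)/(1+z)=\tanh(t/2)$. This gives

$$\sup_{[0,T-\eta]}|G|\le\exp\big(-\gamma_1(\delta-\eta,T-\eta)L+o(L)\big).$$

Lemma 1(a) transfers the bound to $f_n$. Now let $\eta\to0$.

*Step 3: the limiting cases.* If $\rho=0$, merge the sequence with an arithmetic progression of density $\rho'$. Apply Step 2 and let $\rho'\to0$.

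If $\rho=\infty$, apply (5) to $e^{\lambda_*\zeta}f(\zeta+\eta)$, where $\lambda_*=\inf\lambda_k$ and $q=\delta-\eta$. Then let $\eta\to0$. □

**Extremal histories.** For regular sequences, the exponent in Lemma 2 is attained.

**Lemma 3.** *Let $(\lambda_k)$ be regular with density $\rho$, and let $\gamma'>\gamma_\rho$. For all large $L$ there is a real sum $f=\sum_{k\le n}a_ke^{-\lambda_kt}$, with $n\asymp L$, such that*

$$|f|_1\le1,\qquad\sup_{[0,\delta]}|f|\le e^{-L},\qquad\|f\|_{L^2(\delta,T)}\ge e^{-\gamma'L}.$$

***Proof.*** Rescale to $\rho=1$. Choose $\eta\in(0,T-\delta)$ so that $\gamma''=\gamma_1(\delta+\eta,T)<\gamma'$. Note that $\gamma''<1$. Put $q=\tanh((\delta+\eta)/2)$ and

$$\Phi(z)=e^{-L}\cosh\Big(\frac{2L}\pi\arccos\xi\Big),\qquad\xi=q\,\frac{1+z}{1-z},\qquad|z|<1.$$

Here $\operatorname{Re}\xi>0$. The function $\arccos\xi$ changes sign across $[1,\infty)$ and $\cosh$ is even, so $\Phi$ is holomorphic. Since $|\operatorname{Re}\arccos\xi|<\pi/2$, we have $|\Phi|\le1$. Its Taylor coefficients $c_j$ are real and satisfy $|c_j|\le1$.

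Let $n=\lceil L/\eta\rceil$ and $F(t)=\sum_{j<n}c_je^{-j(t+\eta)}$. With $C=(1-e^{-\eta})^{-1}$,

$$|F|_1\le C,\qquad|F(t)-\Phi(e^{-t-\eta})|\le Ce^{-L}\quad(t\ge0).$$

At $z=e^{-t-\eta}$ we have $\xi=q/\tanh((t+\eta)/2)$.

- If $0\le t\le\delta$, then $\xi\ge1$. So $\arccos\xi$ is imaginary and $|\Phi|\le e^{-L}$.
- If $T-\eta\le t\le T$, then $\xi\le q/\tanh(T/2)$. So $\Phi\ge\frac12e^{-\gamma''L}$.

Set $f=\mathcal V^{-1}F/((C+1)Q_n)$. Lemma 1 gives the first two required bounds, as well as $\|f\|_{L^2(0,T)}\ge e^{-\gamma''L-o(L)}$. The interval $[0,\delta]$ contributes at most $\sqrt\delta\,e^{-L}$ to this norm, and the third bound follows. □

**From one point to the $L^2$ norm.** The solution that hides the history $f$ at $x$ depends on $x$. The next lemma averages the usual two-point argument to find one input on which the integrated error is large.

**Lemma 4.** *Let $f\in C(\mathbb R)$, let $X\subset\Omega_0$ be measurable, and let $c>0$. Let $V$ be a finite sum of eigenspaces, and let $W$ be a finite-dimensional space of bounded continuous functions. Suppose that each $x\in X$ admits $v_x\in V$ and $\psi_x\in W$ with*

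$$\|v_x\|_s\le\frac1{\dim V},\qquad\|\psi_x\|_\infty\le\frac1{\dim W},\qquad\psi_x(x)=c,$$

$$(e^{-tA}v_x)(x+y)=\psi_x(x+y)f(t)\qquad(y\in Y,\ t\in\mathbb R).$$

*Then for every scheme with stencil $Y$ there are $u\in\mathcal U$, with initial datum in $V$, and $\psi\in W$, with $\|\psi\|_\infty\le1$, such that the input $u_p=u+\psi f$ gives*

$$\|\hat u-u\|_{L^2(\Omega_0\times(\delta,T))}\ge\frac c4|X|^{1/2}\|f\|_{L^2(\delta,T)}.$$

***Proof.*** Draw $(v,\psi)$ uniformly from the product $\mathcal B$ of the unit balls of $(V,\|\cdot\|_s)$ and $(W,\|\cdot\|_\infty)$. Put $u=e^{-tA}v$, which is defined for all real $t$, and $u_p=u+\psi f$.

Fix $x\in X$ and $t$. Consider the translation $\tau(v,\psi)=(v+v_x,\psi-\psi_x)$. It preserves every history read at $x$, and it adds $cf(t)$ to $u(x,t)$. The error $D=\hat u(x,t)-u(x,t)$ therefore satisfies

$$D^2+(D\circ\tau)^2\ge c^2f(t)^2/2.$$

Let $B$ be the unit ball of an $m$-dimensional normed space, and let $\|a\|\le1/m$. Then $B\cap(B-a)$ contains $-a/2+(1-\frac1{2m})B$, whose volume is at least half that of $B$. Hence $\mathcal B\cap\tau^{-1}\mathcal B$ has probability at least $1/4$.

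Since $\tau$ preserves volume, integrating over this set gives $2\,\mathbb ED^2\ge c^2f(t)^2/8$. Integrate over $X\times(\delta,T)$ and apply Tonelli's theorem. Some pair $(v,\psi)$ attains the resulting lower bound. □

**Sharp error theorem.**

**Theorem 1.** *Assume (3), and let $\varepsilon\to0$.*

*(a) Under Assumption 2($\rho$), we have $E(\varepsilon)\ge\varepsilon^{\gamma_\rho+o(1)}$.*

*(b) If $\Lambda$ is contained in a sequence of density $\rho\in[0,\infty)$, then $E(\varepsilon)\le\varepsilon^{\gamma_\rho-o(1)}$. For $\rho=\infty$ this bound needs no condition on $\Lambda$. It is attained in the uniform norm from $N$ equally spaced samples in $[0,\delta]$, whenever $N/\log(1/\varepsilon)\to\infty$.*

***Proof.*** (a) Let $\varepsilon=e^{-L}$, and take $f$ from Lemma 3. Put $V=\bigoplus_{k\le n}H_{\lambda_k}$, whose dimension is polynomial in $n$. For $x\in X_n$, define

$$v_x=\sigma\sum_{k\le n}a_k\frac{\kappa_{\lambda_k}(x,\cdot)}{w_{\lambda_k}(x)^2}.\tag{6}$$

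Then $(e^{-tA}v_x)(x)=\sigma f(t)$. Since $\|\kappa_\lambda(x,\cdot)\|_{L^2}=w_\lambda(x)$, Assumption 2 gives $\|v_x\|_s\le\sigma e^{o(n)}$. Choose $\sigma=e^{-o(n)}\le1$ so that this is at most $1/\dim V$.

Apply Lemma 4 to $\sigma f$, with $W$ the constants and $\psi_x=1$. The resulting input satisfies Assumption 1. Hence $E(\varepsilon)\ge e^{-\gamma'L-o(L)}$ for every $\gamma'>\gamma_\rho$.

(b) Fix a uniformly dense sequence in $\mathcal U$. At each $x$, select its first member $\tilde u$ such that

$$|\tilde u(x,j\delta/N)-u_p(x,j\delta/N)|\le2\varepsilon\qquad(1\le j\le N),$$

and return $\tilde u(x,t)$. Return zero if there is no such member. This is a Borel pointwise scheme, and under Assumption 1 the selection succeeds.

The difference $u(x,\cdot)-\tilde u(x,\cdot)$ is at most $3\varepsilon$ at the samples. By (4), its coefficient sum is at most $2C_0$. After division by a constant, Lemma 2 applies uniformly in $x$. □

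Applying Lemma 4 to a single mode shows that always $E(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. So the exponent $\gamma_0=1$ is also sharp.

## 3.1 Main results

For the heat equation $u_t=\Delta u$, every row of Table 1 satisfies $E(\varepsilon)=\varepsilon^{\gamma_\rho+o(1)}$. Here $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and the other domains carry Dirichlet conditions. Section 3.2 verifies the hypotheses.

Table 1: The optimal exponent for pointwise schemes.

| Domain | $\rho$ | $\gamma_\rho$ for $\delta=0.1$, $T=1$ |
|---|---|---|
| Interval, $\mathbb T^1$ | $0$ | $1$ |
| Square, $\mathbb T^2$ | $0$ | $1$ |
| Diophantine rectangle of area $1$ | $1/(4\pi)$ | $0.376$ |
| $\mathbb T^3$ | $5/6$ | $0.071$ |
| $\mathbb T^d$, $d\ge4$ | $1$ | $0.069$ |
| Diophantine box, $d\ge3$ | $\infty$ | $0.064$ |

Suppose that the estimates of [1] held with weights independent of $u$, and with the constant in $\mathcal O(\varepsilon_p)$ independent of $u$ and of the other tolerances. The pointwise estimate would give $E(\varepsilon)=O(\varepsilon)$. This is impossible in the last four rows, for all $\delta<T$. The squared $L^2$ estimate would give $E(\varepsilon)=O(\varepsilon^{1/2})$, which is impossible whenever $\gamma_\rho<1/2$.

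The loss comes from the choice of tokens. A method that reads the whole field can return $e^{-tA}u_p(\cdot,0)$, which has error $O(\varepsilon)$.

## 3.2 Examples

**Example 1: Tori, intervals and squares.** On $\mathbb T^d$, the eigenvalues are the sums of $d$ squares, and $w_\lambda\ge(2\pi)^{-d/2}$. Their density is $0$ for $d\le2$ (Landau), $5/6$ for $d=3$ (Legendre), and $1$ for $d\ge4$ (Lagrange); see [10]. The gaps are at least $1$, so Assumption 2 holds for $d\ge3$. Intervals and squares have density zero for the same reason as $\mathbb T^1$ and $\mathbb T^2$.

In one dimension, (2) gives $E(\varepsilon)=O(\varepsilon)$: use the scheme of Theorem 1(b), fitted on all of $[0,\delta]$.

On $\mathbb T^2$, however, $E(\varepsilon)/\varepsilon\to\infty$. The primes congruent to $1$ modulo $4$ make $\sum1/\lambda$ diverge. Müntz's theorem then supplies finite sums $f$ with $|f|\le1$ on $[0,\delta]$ and $\|f\|_{L^2(\delta,T)}$ arbitrarily large. For small $\varepsilon$, apply Lemma 4 and (6) to $\varepsilon f$.

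**Example 2: Boxes and planar domains.** Call a box with sides $\ell_i$ *Diophantine* if, for some $c,b>0$,

$$\Big|\sum_ip_i\ell_i^{-2}\Big|\ge c|p|^{-b}\qquad(0\ne p\in\mathbb Z^d).$$

Almost every box is Diophantine, as is almost every rectangle of a given area. The eigenvalues $\pi^2\sum m_i^2/\ell_i^2$ are then simple, and the gaps below $r$ are at least $c'r^{-b}$. Lattice point counting gives $c_d|\Omega_0|r^{d/2}+O(r^{(d-1)/2})$ eigenvalues below $r$, with $c_2=1/(4\pi)$.

For $d=2$, we get $h_n=O(\sqrt n)$. The spectrum is therefore regular, with $\rho=|\Omega_0|/(4\pi)$.

For $d\ge3$, the interval $[m^3,(m+1)^3)$ contains $\asymp m^{3d/2-1}$ eigenvalues, far more than $m^2$. Given any $\rho$, select $\lfloor\rho(m+1)^3\rfloor-\lfloor\rho m^3\rfloor$ of them for each large $m$. This subsequence has $h_n=O(n^{2/3})$ and is regular. Letting $\rho\to\infty$ in Theorem 1(a) will give the exponent $\gamma_\infty$.

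It remains to construct $X_n$. Each eigenfunction is a fixed constant times a product of $d$ sines. Each sine is smaller than $a$ in modulus on a fraction at most $a$ of the box. Take $a=1/(2dn)$ and remove these $dn$ sets. At least half of the box remains, and there $w_{\lambda_k}\ge cn^{-d}$ for all $k\le n$.

Thus the exponent is discontinuous in the domain. For $\delta=0.1$ and $T=1$, it is $1$ on the unit square and about $0.376$ on rectangles of the same area arbitrarily close to it.

On *every* bounded planar domain, Weyl's law and Theorem 1(b) give the upper bound with $\rho=|\Omega_0|/(4\pi)$. Since $\gamma_\rho$ is strictly decreasing in $\rho$, this improves on the analytic continuation exponent $\gamma_\infty$.

**Example 3: The Allen–Cahn equation.** Consider $u_t=\Delta u+u-u^3$ on a domain from the last four rows of Table 1. Put $A=-\Delta-1$. Shifting the spectrum preserves our hypotheses. Define $E_{\rm AC}$ like $E$, using nonlinear solutions with $\|u(\cdot,0)\|_s\le1$. Then

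$$E_{\rm AC}(\varepsilon)\ge\varepsilon^{(1+2\gamma_\rho)/3+o(1)}.$$

In particular, the rate $O(\varepsilon)$ is impossible here too.

***Proof.*** Let $v\in\mathcal U$, and let $u$ be the nonlinear solution with datum $rv(\cdot,0)$, where $r\le1$. The maximum principle gives $|u|\le C_0re^t$. Duhamel's formula then gives $|u-rv|\le C_1r^3$ up to time $T$.

Choose $r=(\varepsilon/2C_1)^{1/3}$. If $v_p$ approximates $v$ within $\varepsilon/(2r)$ on $[0,\delta]$, then $rv_p$ approximates $u$ within $\varepsilon$ there. Every scheme $\Psi$ for the nonlinear problem thus yields the scheme $r^{-1}\Psi(x,t,rv_p(x,\cdot))$ for the linear one. Consequently,

$$E_{\rm AC}(\varepsilon)\ge rE\big(\varepsilon/(2r)\big)-C\varepsilon.$$

Theorem 1(a) finishes the proof, since $(1+2\gamma_\rho)/3<1$. □

**Example 4: The Burgers equation.** Fix $\nu>0$ and consider $u_t+uu_x=\nu u_{xx}$ on $(-1,1)$. Impose zero boundary values and $\|u(\cdot,0)\|_{H_0^1}\le1$. There is a pointwise scheme with uniform error $\varepsilon^{1-o(1)}$. It uses $N$ equally spaced samples, for any $N$ with $N/\log(1/\varepsilon)\to\infty$.

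***Proof.*** The Cole–Hopf transformation gives $u=-2\nu\phi_x/\phi$. Here $\phi$ solves the Neumann heat equation with datum

$$\phi_0(x)=\exp\Big(-\frac1{2\nu}\int_{-1}^xu(y,0)\,dy\Big).$$

By the maximum principle, $0<c\le\phi\le C$. The data $\phi_0\in H^1$ and $\phi_0'\in H_0^1$ have bounded norms. So $\phi(x,\cdot)$ and $\phi_x(x,\cdot)$ are exponential sums with exponents $\nu\pi^2k^2/4$ and uniformly bounded coefficient sums.

For two solutions,

$$u-\tilde u=-2\nu\,\frac{\phi_x\tilde\phi-\tilde\phi_x\phi}{\phi\tilde\phi}.$$

The numerator has bounded coefficient sum. Its exponents $\nu\pi^2(j^2+k^2)/4$ form a set of density zero, by Landau's theorem.

The solution set is a subset of the separable space $C([-1,1]\times[0,T])$. Use the selection scheme of Theorem 1(b), and apply Lemma 2 with $\rho=0$ to the numerator. □

[10] E. Grosswald, *Representations of Integers as Sums of Squares*, Springer, 1985.

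## 4.1 Algorithm analysis

### 4.1.1 Effect of $N$, $M$ and $\Delta t$

Theorem 1(a) holds for all values of these parameters. A pointwise recurrence started from $N$ values also has an error floor, even with exact data.

**Theorem 2.** *Under (3) and Assumption 2($\rho$), there is a constant $C$ with the following property. Let $N\ge1$ and $t_1,\dots,t_N\in[0,\delta]$. Every scheme whose output depends only on $x$, $t$ and the exact values $u(x,t_1),\dots,u(x,t_N)$ has worst-case error at least $e^{-CN}$ over $\mathcal U$.*

***Proof.*** Rescale to $\rho=1$ and put $n=N+1$. Choose $f=\sum_{k\le n}a_ke^{-\lambda_kt}$ vanishing at every $t_j$, with $|f|_1=1$. The shifted sum $f(\delta+\cdot)$ has coefficient sum at least $e^{-O(n)}$. By Lemma 1(c), so does $G=\mathcal V[f(\delta+\cdot)]$.

Now $G$ is a polynomial of degree less than $n$ in $z=e^{-t}$. Expand it in the orthonormal Legendre polynomials of $[e^{-(T-\delta)},1]$, whose coefficient sums grow at most exponentially. This gives $|G|_1\le e^{O(n)}\|G\|_{L^2(0,T-\delta)}$. Lemma 1(a) then yields $\|f\|_{L^2(\delta,T)}\ge e^{-O(n)}$.

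Apply Lemma 4 with (6), as in Theorem 1(a). Since $f(t_j)=0$, the scheme receives the exact values of $u$. □

So, with a fixed number of starting values, decreasing $\Delta t$ or adding blocks cannot give convergence. Any error $\varepsilon^a$ with $a>0$ requires $N\gtrsim\log(1/\varepsilon)$ such values. By Theorem 1(b), any faster growth of $N$ already attains the upper bound there.

### 4.1.2 Effect of the spatial stencil

The operator $\mathcal G_2$, with fixed offsets, gives a scheme with a finite stencil. The next theorem covers offsets drawn at random from a ball.

**Theorem 3.** *Let $A=-\Delta$ on $\mathbb T^d$, where $d\ge3$ and $s>d/2$, and fix $K\ge1$. For almost every $(y_1,\dots,y_K)$, the optimal error among schemes with stencil $\{0,y_1,\dots,y_K\}$ is $\varepsilon^{\gamma_\rho+o(1)}$. Here $\rho=5/6$ for $d=3$, and $\rho=1$ for $d\ge4$.*

***Proof.*** The upper bound is Theorem 1(b).

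Let $r_d(\lambda)=\#\{k\in\mathbb Z^d:|k|^2=\lambda\}$, and let $S=\{\lambda\ge1:r_d(\lambda)>K\}$. The set $S$ has density $\rho$, by the following classical facts [10].

- For $d\ge4$, Jacobi's formula bounds $r_d(\lambda)\ge r_4(\lambda)$ below by the odd part of $\lambda$.
- For $d=3$, we have $r_3(4m)=r_3(m)$. By the theorems of Gauss and Siegel, $r_3(m)\to\infty$ along $m\not\equiv0,4,7\pmod8$.

For $\lambda\in S$, choose distinct $k_0,\dots,k_K\in\mathbb Z^d$ with $|k_a|^2=\lambda$. Put $y_0=0$ and

$$D_\lambda(y_1,\dots,y_K)=\det\big(e^{ik_a\cdot y_b}\big)_{a,b=0}^K.$$

Different permutations give different monomials. So $D_\lambda$ is a nonzero trigonometric polynomial with integer coefficients. Its Mahler measure is therefore at least $1$, which means that $\log|D_\lambda|$ has nonnegative mean.

Also $|D_\lambda|\le(K+1)!$. Markov's inequality shows that $|D_\lambda|<e^{-\sqrt\lambda}$ on a set of stencils of measure $O(\lambda^{-1/2})$. Call $\lambda$ *bad* for those stencils.

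The sum $\sum_{\lambda\text{ bad}}1/\lambda$ has finite mean. For almost every stencil it is finite, and the bad values then have density zero. The remaining elements of $S$ form a regular sequence $(\lambda_k)$ of density $\rho$.

By Cramer's rule, followed by taking real parts, there are $\varphi_k\in H_{\lambda_k}$ with

$$\varphi_k(0)=1,\qquad\varphi_k(y_b)=0\quad(1\le b\le K),\qquad\|\varphi_k\|_{L^2}\le Ce^{\sqrt{\lambda_k}}.$$

Take $f$ from Lemma 3 for this sequence, with $\varepsilon=e^{-L}$. Put $V=\bigoplus_{k\le n}H_{\lambda_k}$, $W=H_{\lambda_1}$, and

$$\psi_x=c\,\varphi_1(\cdot-x),\qquad v_x=c\,\sigma\sum_{k\le n}a_k\varphi_k(\cdot-x).$$

For a small constant $c$ and some $\sigma=e^{-o(n)}\le1$, the hypotheses of Lemma 4 hold for $\sigma f$ with $X=\mathbb T^d$. The error is at least $e^{-\gamma'L-o(L)}$ for every $\gamma'>\gamma_\rho$. □

## 4.2 Summary

- Suppose that the spectrum has density $\rho$ and that (3) and Assumption 2($\rho$) hold. Among pointwise schemes that do not depend on the initial datum, the best worst-case error is then $\varepsilon^{\gamma_\rho+o(1)}$.
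- For the heat equation, the rate $O(\varepsilon)$ is attainable in one dimension. It fails on $\mathbb T^2$. It fails by a power on Diophantine boxes with $d\ge2$ and on $\mathbb T^d$ with $d\ge3$.
- On $\mathbb T^d$ with $d\ge3$, almost every fixed finite stencil has the same exponent as a single point.

## 4.3 Future work

- The upper bounds use an abstract rule on $N$ tokens. The size of an attention network that attains them is not determined here.
- The Allen–Cahn exponent in Example 3 is not claimed to be sharp. That equation in one dimension, and finite stencils on rectangles, are left open.
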